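\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{How Many Extra Centers Does Additive Fairness Cost?\\
A Tight Conditional Threshold for Group-Fair Euclidean $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group-fair $k$-center, each cluster must contain each color in a prescribed proportion. Kar, Roy and Sahu recently approximated the optimal radius in $\R^d$ within $1+\eps$ in time $2^{\Oh(k^{1-1/d}\log k)}n^{\Oh(1)}$, when all other parameters are fixed. Their algorithm relaxes the proportions by a constant factor, whereas slower algorithms lose only an additive constant. We ask how many extra centers are needed to obtain the additive guarantee at their speed.

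Assume that 3-SAT with $s$ clauses cannot be solved in time $2^{\Oh(s^{1-\tau})}$ for any $\tau>0$. We show that the answer is $\Theta_d(k/\eps^d)$. Standard rounding gives additive violation $2$ in polynomial time with $\Oh_d(k/\eps^d)$ centers. We prove that with $a_dk/\eps^d$ centers, for a constant $a_d>0$, even violation $n^{0.99}$ cannot be achieved in time $2^{\Oh(k^\mu)}n^{\Oh(1)}$ for any $\mu<1$. This holds for every fixed $d\ge2$ and every sufficiently small fixed $\eps$, with $\Oh_d(\eps^{-d})$ colors. For every fixed number $c\ge3$ of colors, the same time bound is excluded in the plane for $(c-1-\delta)k$ centers, where $\delta>0$ is arbitrary and $\eps=1/(200c)$. Both lower bounds follow from unconditional reductions.
\end{abstract}

\section{Introduction}
The $k$-center problem asks for $k$ balls of the smallest common radius that cover $n$ given points. In Euclidean space of fixed dimension $d$, there are two classical ways around its NP-hardness. One may spend subexponential time: Agarwal and Procopiuc \cite{AP} approximate the radius within any fixed factor $1+\eps$ in time $2^{\Oh(k^{1-1/d}\log k)}n^{\Oh(1)}$. Alternatively, one may open a few more centers: the shifting method of Hochbaum and Maass \cite{HM} attains the optimal radius with $(1+\delta)k$ centers in polynomial time.

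Group fairness, introduced for clustering by Chierichetti et al.\ \cite{CKLV}, colors the points and bounds the share of each color in each cluster. Many algorithms for this model compute a fractional assignment and round it \cite{Bercea,Bera}. The resulting clusters miss the fairness bounds by a constant number of points. Wu et al.\ \cite{Wu} combine such an additive guarantee with a $(1+\eps)$-approximation of the radius in doubling metrics, in time $(k/\eps)^{\Oh(k)}n^{\Oh(1)}$.

Our starting point is the work of Kar, Roy and Sahu \cite{KRS}. For fixed dimension, accuracy and number of colors, they reduce the dependence on $k$ to $2^{\Oh(k^{1-1/d}\log k)}$. Their recursion stores color counts only approximately, so the proportions are relaxed by a fixed factor $\lambda>1$. A large cluster can therefore miss its bounds by $\Omega(n)$ points. They ask whether the relaxation can be removed.

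Their preprocessing suggests one way to pay for this. It restricts the centers to a grid, of which only $\Oh_d(k/\eps^d)$ points are near the input. If we open \emph{all} of these, a linear program gives additive violation in polynomial time. This looks very wasteful. In view of the shifting method, one might expect $(1+\delta)k$ or $\Oh(k)$ centers to be enough, especially with subexponential time available.

The closest lower bounds do not address this question. For ordinary Euclidean $k$-center they stop at the exponent $k^{1-1/d}$ \cite{BFM,CS,Blank}, and shifting shows that they cannot tolerate $\delta k$ extra centers. The hardness of three-color fair clustering in \cite{BFLS} concerns exact fairness. Hardness results for sparse nonnegative solutions of linear systems, such as \cite{BSZ}, do tolerate a larger support, but their systems have no low-dimensional layout.

\subsection{Our Contributions}
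We show that, under a hypothesis on 3-SAT, opening the whole grid is optimal up to a factor depending only on $d$.

Let $R^\star$ be the optimal radius of an exactly fair clustering with at most $k$ centers. A \emph{$(G,\eps,\gamma)$-algorithm} returns, on every feasible instance, a clustering with at most $Gk$ centers, radius at most $(1+\eps)R^\star$, and additive violation at most $n^{1-\gamma}$. An instance with $c$ colors is \emph{balanced} if every color must have share exactly $1/c$.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is $a_d>0$ such that, for every $0<\eps\le a_d$, some $c=\Oh_d(\eps^{-d})$ has the following property. Let $0<\gamma<1$ and $1/2\le\mu<1$. Suppose that balanced instances with $c$ colors in $\R^d$ have an $(a_d\eps^{-d},\eps,\gamma)$-algorithm running in time $2^{\Oh(k^\mu)}n^{\Oh(1)}$. Then, for every $\tau>0$, 3-SAT with $s$ clauses can be solved in time $2^{\Oh(s^{\mu+\tau})}$.
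\end{theorem}

A gap in the number of centers appears already with three colors.

\begin{theorem}\label{thm:few}
Let $c\ge3$, $\eps=1/(200c)$, $0<\delta,\gamma<1$ and $1/2\le\mu<1$. Suppose that balanced instances with $c$ colors in the plane have a $(c-1-\delta,\eps,\gamma)$-algorithm running in time $2^{\Oh(k^\mu)}n^{\Oh(1)}$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{theorem}

For example, consider three colors in the plane and $\eps=1/600$. Achieving the running time of \cite{KRS} with $1.99k$ centers and violation $n^{0.99}$ would solve 3-SAT in time $2^{\Oh(s^{0.51})}$. Every exponent $\mu<1$ is excluded under the following assumption.

\begin{hypothesis}\label{hyp}
There is no $\tau>0$ for which 3-SAT with $s$ clauses can be solved in time $2^{\Oh(s^{1-\tau})}$.
\end{hypothesis}

The matching upper bounds follow from the grid of \cite{KRS} and the rounding of Bercea et al.\ \cite{Bercea}. We include them for comparison and claim no novelty for them.

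\begin{proposition}\label{prop:upper}
For fixed $d$, any $0<\eps\le1$ and any number of colors, radius $(1+\eps)R^\star$ and additive violation at most $2$ can be achieved
\begin{itemize}
\item with $\Oh_d(k/\eps^d)$ centers, in time polynomial in $n$ and $1/\eps$;
\item with $k$ centers, in time $(2/\eps)^{\Oh_d(k)}n^{\Oh_d(1)}$.
\end{itemize}
\end{proposition}

Thus, under Hypothesis~\ref{hyp}, the complexity in the setting of Theorem~\ref{thm:main} has a threshold. From $k$ centers up to $a_dk/\eps^d$ centers, the best exponent $\mu$ is $1$. A constant factor further on, the problem is polynomial.

\head{Organization of the Paper.} Section~\ref{pre} collects definitions and tools, and Section~\ref{over} outlines the argument. Section~\ref{con} gives the reduction and Section~\ref{cor} proves it correct. Section~\ref{run} derives the three results above. Section~\ref{end} lists open questions.

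\section{Preliminaries}\label{pre}
We write $[q]=\{1,\dots,q\}$. The input is a list $P$ of $n$ points in $\R^d$, partitioned into colors $P_1,\dots,P_c$, with bounds $\alpha_i\le\beta_i$. Centers may lie anywhere in $\R^d$. Our construction uses coincident points, counted with multiplicity. They are separated in Section~\ref{run}.

\begin{definition}[Additive Violation]
A clustering has additive violation at most $\Delta$ if $\alpha_i|X|-\Delta\le|X\cap P_i|\le\beta_i|X|+\Delta$ for every cluster $X$ and color $i$. It is exactly fair if this holds with $\Delta=0$.
\end{definition}

The reduction passes through the following intermediate object. Fix an integer $Q\ge2$.

\begin{definition}[System]
A \emph{system} has nonnegative real variables and two kinds of \emph{statements}. An \emph{equation} is linear, with coefficients in $\{0,\pm1,\pm2\}$ and right-hand side $0$ or $1$. A \emph{probe} is a tuple $(\nu_1,\dots,\nu_Q)$ of distinct variables such that $\sum_q\nu_q=1$ is one of the equations.

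An \emph{$\eta$-solution} is a nonnegative vector that satisfies every equation up to error $\eta$. A probe is \emph{deficient} in it if some $\nu_q\le\eta$. A \emph{solution} is a $0$-solution.

The \emph{size} is the number of variables and statements. Given an order of the statements, a variable is \emph{live} from its first occurrence to its last. The \emph{width} is the maximum number of simultaneously live variables.
\end{definition}

\head{Complexity Assumption.} Hypothesis~\ref{hyp} follows from the Exponential Time Hypothesis (ETH) by sparsification \cite{IPZ}. A weakening of ETH is also used for Euclidean clustering in \cite{KM}. A recent preprint \cite{Ring} announces a refutation of the counting version of ETH, which would refute ETH as well. We neither use nor assess that claim. A running time of the form $2^{o(s)}$ does not by itself contradict Hypothesis~\ref{hyp}, and Theorems~\ref{thm:main} and~\ref{thm:few} are unconditional implications.

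\head{Basic Properties.} We use four known facts. A 2-CSP consists of a multigraph with edge set $E$, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. Its value is the largest fraction of edges satisfied by a labeling of the vertices.

\begin{property}[\cite{MR}; see also {\cite[Theorem 1.2]{BMV}}]\label{pcp}
For every $\sigma_0>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3-SAT with $s$ clauses to 2-CSPs of size $s^{1+o(1)}$ over $\Sigma$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\sigma_0$.
\end{property}

\begin{property}[\cite{Benes}]\label{benes}
Every permutation of $\F_2^h$ is a composition of $2h-1$ permutations, each of which changes at most one coordinate of every element. They can be found in time $2^{\Oh(h)}$.
\end{property}

\begin{property}\label{bias}
For all $h,m$ one can efficiently construct $A\subseteq\F_2^h$ of size $\Oh(h^2m^2)$ such that, for every $S\subseteq\F_2^h$ of density $p>0$, the complement of $S+A$ has density at most $1/(pm^2)$.
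\end{property}

\begin{property}[cf.\ \cite{SS}]\label{code}
There is $\delta_0>0$ such that, for all large $B$, there are $B$ parity checks of weight at most $12$ on $2B$ positions with the following property. Every nonempty set containing at most a $\delta_0$ fraction of the positions meets some check in exactly one position.
\end{property}

For Property~\ref{bias}, take the support of a $(1/m)$-biased space \cite{AGHP} and apply the expander mixing lemma to its Cayley graph. For Property~\ref{code}, take a random $(6,12)$-regular bipartite multigraph and reduce multiplicities modulo $2$. A failing set of $j$ positions has at most $3j$ neighbors. Such a set exists with probability at most $\binom{2B}{j}\binom{B}{3j}(3j/B)^{6j}\le(\Oh(j/B))^{2j}$, and these bounds sum to less than $1$ for small $\delta_0$. Exhaustive search finds the checks in time $2^{\Oh(B\log B)}$.

We also need two standard lemmas. The first is a Hoffman-type error bound.

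\begin{lemma}\label{round}
Let a system have size at most $T$, and put $\Gamma=(2T)^T$. If $\eta<1/\Gamma$, then every $\eta$-solution is within $2\Gamma^2\eta$ of a solution in each coordinate.
\end{lemma}
\begin{proof}
Consider the pointed polyhedron of pairs $(x,e)\ge0$ such that $x$ is an $e$-solution. By Cramer's rule, every coordinate of a vertex is $0$ or lies in $[1/\Gamma,\Gamma]$, and the extreme rays have integer generators with entries at most $\Gamma$. Write $(x,\eta)$ as a convex combination of vertices plus a nonnegative combination of these generators. Vertices with $e>0$ have total weight at most $\Gamma\eta<1$, and generators with $e>0$ have total weight at most $\eta$. Move the former weight to a vertex with $e=0$, and drop the latter.
\end{proof}

The second is the Wronskian subspace design of Guruswami and Kopparty \cite{GK}, over the reals. Let $g,K,m$ be positive integers. Identify $Z\in\R^{gm}$ with the polynomial $f_Z(X)=\sum_{e<gm}Z_eX^e$. For $0\le i<m$, let $E_iZ\in\R^{Kg}$ list the $Kg$ lowest coefficients of $f_Z(i+X)$.

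\begin{lemma}\label{design}
Let $0<\theta<1$ and $K\ge2(r+1)/\theta$. If a subspace $H\subseteq\R^{gm}$ satisfies $\dim E_iH\le r$ for at least $\theta m$ indices $i$, then $\dim H\le r$.
\end{lemma}
\begin{proof}
Otherwise, pass to a subspace of dimension $r+1$. The Wronskian of a basis is a nonzero polynomial of degree less than $(r+1)gm$, and a change of basis only rescales it. For each given $i$, some nonzero member of the subspace vanishes to order $Kg$ at $i$. Hence the Wronskian vanishes there to order at least $Kg-r\ge Kg/2$. It therefore has at least $\theta mKg/2\ge(r+1)gm$ zeros, a contradiction.
\end{proof}

\section{Technical Overview}\label{over}
A reduction faces two obstacles. A planar arrangement of $k$ gadgets has cuts crossing about $\sqrt k$ gadgets, yet it must encode almost $k$ Boolean variables. Moreover, an algorithm with extra centers can use several states of \emph{every} gadget at once, each for a fraction of the points.

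\head{Geometric Phase.} Many coincident points can be divided between two neighboring clusters, and the division represents a number. Fairness forces linear equations among these numbers, however many centers are opened. Extra centers only allow the numbers to be fractional. We attach to each probe a long gadget, called a \emph{meter}, which needs $\Oh_d(1)$ centers per unit length if the probe is a unit vector and $\Omega(Q)$ if it has full support. There is room for $Q=\Theta_d(\eps^{-d})$ distinguishable center positions. It remains to build a system in which an unsatisfiable formula forces most probes to have full support.

\head{Packing Phase.} We distribute a 2-CSP of size about $N$ over the leaves of $\sqrt N$ trees of constant depth. The routing is arranged so that leaves only compare data along a few translations of $\F_2^h$. Each tree compresses its data into a few numbers of about $\sqrt N$ bits, called \emph{summaries}. Only the summaries travel between trees, and this wiring fits in area close to $N$.

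\head{Why Packing Alone Is Not Enough.} A linear summary can distinguish all $0/1$ vectors, but it cannot distinguish real vectors. One fractional coordinate can hide errors in all the others. The probes only tell us that \emph{some} leaves have few distinct values.

\head{Guarding Subroutine.} At each tree node we therefore encode the vector to be compressed and send the code symbols down to the leaves. If a small constant fraction of the leaves have few distinct values, suitably spread, then Lemma~\ref{design} confines the \emph{whole} vector to a subspace of constant dimension. Few such subspaces can occur, so one linear map is injective on all of their pairwise sums. This map is our summary.

\head{Origin of the Tools.} Routing a PCP through a fixed network follows \cite{PS,BMV}, and replicating data along an expander follows \cite{AFWZ}. The leaf test uses local distributions \cite{SA} and an argument in the spirit of flat extensions \cite{CF}. Packing constraints into long numbers is familiar from Subset Sum. Expressing linear systems through coupled flows goes back to Itai \cite{Itai}. Our contributions are the guarded summaries and the meters, which together make a compact geometric encoding robust against extra centers.

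\section{Construction}\label{con}
Fix $Q\ge2$, $0<\delta<1$ and a depth $\ell\ge1$. In this section and the next, hidden constants may depend on these and on $d,\eps,\gamma$, and the formula is sufficiently large. The constants $r,C_0,C$ below depend only on $Q$ and $\delta$. In particular, they do not depend on $\ell$.

\subsection{The Linear System}

\noindent\textbf{Testing a Leaf.}
\begin{lemma}\label{leaf}
There are integers $r,C_0\ge1$ such that, for all large $B$, there is a system of size at most $B^{C_0}$, with $B$ input variables and at least $B$ probes, satisfying the following.
\begin{enumerate}
\item Every $0/1$ input extends to a $0/1$ solution.
\item In every solution in which at least a $\delta/2$ fraction of the probes have a zero coordinate, the inputs take at most $r$ distinct values.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the binary code defined by Property~\ref{code}. Its dimension is at least $B$, so we can choose $B$ positions on which it takes all values. Choose $q_0$ with $Q(1-1/Q)^{q_0}\le\delta/8$, and put $t=\lceil8q_0/(\delta\delta_0)\rceil$.

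For each set $I$ of at most $t+12$ positions, introduce variables forming a probability distribution $p_I$ on $\mathcal C|_I$. Require $p_{I'}$ to be the marginal of $p_I$ whenever $I'\subseteq I$. The inputs are the variables $p_{\{i\}}(1)$ at the chosen positions. For each sequence $(i_1,\dots,i_t)$ of positions and each map $\psi:\{0,1\}^t\to[Q]$, add a probe equal to the distribution of $\psi(\pi_{i_1},\dots,\pi_{i_t})$ for $\pi\sim p_{\{i_1,\dots,i_t\}}$. The size is at most $B^{t+13}$. Point masses at a codeword prove the first claim.

For the second claim, let $\operatorname{sp}(I)$ be the support size of $p_I$, which is monotone in $I$. Say that $I$ \emph{determines} $i$ if $\operatorname{sp}(I\cup\{i\})=\operatorname{sp}(I)$. This means that, on the support, bit $i$ is a function of the bits in $I$.

Suppose that every $I$ with $|I|\le t$ and $\operatorname{sp}(I)\le q_0$ leaves more than a $\delta_0$ fraction of the positions undetermined. Draw a random sequence and put $I_j=\{i_1,\dots,i_j\}$. At most $q_0$ steps start with support at most $q_0$ and increase it. The expected number of such steps is at least $\delta_0t\Pr[\operatorname{sp}(I_t)\le q_0]$, so this probability is at most $\delta/8$. When $\operatorname{sp}(I_t)>q_0$, a random $\psi$ misses a value on the support with probability at most $\delta/8$. Thus at most a $\delta/4$ fraction of the probes have a zero, a contradiction.

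Hence some $I$ with $|I|\le t$ and $\operatorname{sp}(I)\le q_0$ leaves at most a $\delta_0$ fraction undetermined. If any position is undetermined, some check $J$ contains exactly one such position $i$. On the support of $p_{I\cup J}$, all other bits of $J$ are functions of the bits in $I$, and bit $i$ is their sum modulo $2$. So $I$ determines $i$ after all. Therefore $I$ determines every position, and each input is a subset sum of the positive values of $p_I$. Take $r=2^{q_0}$.
\end{proof}

\head{Placing the Labels.} Apply Property~\ref{pcp} with $\sigma_0=1/(3r^2)$. Delete isolated vertices and, if necessary, repeat all edges equally often, so that $s\le|E|\le s^{1+o(1)}$. Let $m$ be the least power of two with $N=m^{2\ell}\ge4|E|$, and write $N=2^h$. Then $|E|=\Omega(N)$ and $h=\Oh(\log m)$.

Call the elements of $\F_2^h$ \emph{cells}. Give each vertex $v$ a subcube $S_v$ with $\deg v\le|S_v|<2\deg v$. These can be made disjoint by allocating aligned intervals in order of decreasing size. Give each edge $e$ at $v$ its own cell $z(e,v)\in S_v$. By Property~\ref{benes}, every edge $e=vv'$ has a hypercube path from $z(e,v)$ to $z(e,v')$ with at most $2h$ cells, such that each cell is on at most $2h$ paths. A cell \emph{holds} $v$ if it lies in $S_v$. It also holds $e$, $v$ and $v'$ if it lies on the path of $e=vv'$.

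The \emph{leaves} form a second copy of $\F_2^h$. Take $A$ from Property~\ref{bias}. Leaf $u$ holds everything held by the cells of $u+A$. It has a variable $x_{u,v,\sigma}$ for each vertex $v$ that it holds and each $\sigma\in\Sigma$. There are at most $m^3$ of these. For each edge $vv'$ that it holds, it also has a probability distribution on the allowed label pairs, whose marginals must be $x_{u,v,\cdot}$ and $x_{u,v',\cdot}$.

Every leaf receives one copy of the system of Lemma~\ref{leaf} with $B=m^{11}$, called its \emph{tester}. There are no other probes. Order $\Sigma$, and equate each prefix sum $\sum_{\sigma'\le\sigma}x_{u,v,\sigma'}$ with its own input of the tester. Further inputs are used below.

Write a leaf as $(u_{2\ell},\dots,u_1)$, with digits in $\F_2^{\log m}$. For $0\le j\le\ell$, a \emph{node of height $j$} is a prefix $(u_{2\ell},\dots,u_{j+1})$. The nodes form $m^\ell$ complete $m$-ary trees. For a node $w$ and $a\in\F_2^h$, the node $w+a$ is obtained by adding the corresponding prefix of $a$. We also number the children of each node by $0,\dots,m-1$.

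Put $\theta=\delta/(4\ell)$ and $K=\lceil2(r+1)/\theta\rceil$. Given a set of leaves declared \emph{good}, we call an internal node good if it has at least $\theta m$ good children.

\head{Guards.} Let $g,\kappa$ be positive integer constants. A \emph{$(g,\kappa)$-guard} at a node $w$ of height $j\ge1$ takes a vector $Z$ of $gm$ variables. Their intended values are integers below $2^{\kappa m^{j+1}}$. For each child $i$, the guard introduces variables equal to $E_iZ\in\R^{Kg}$. Their intended values are nonnegative integers bounded by
\[
f_Z(m)<2^{\kappa m^{j+1}}m^{gm}\le2^{2\kappa m^{j+1}}.
\]
Each of these variables is then expanded into digits by a linear equation.
\begin{itemize}
\item If $j>1$, use $m$ new variables as digits in base $2^{2\kappa m^j}$. The resulting $Kgm$ digits are passed to a $(Kg,2\kappa)$-guard at child $i$.
\item If $j=1$, use $2\kappa m^2$ unused inputs of the tester at leaf $i$ as binary digits.
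\end{itemize}
The guard uses $(2K)^jg\kappa m^2=\Oh(m^2)$ inputs at each leaf below $w$. Every intended value of $Z$ extends to integer values of all its variables, with $0/1$ values at these inputs.

\begin{lemma}\label{guard}
For each $j,g,\kappa$ there is a family of $2^{\Oh(m^{j+2})}$ subspaces of $\R^{gm}$, each of dimension at most $r$, with the following property. Suppose that the equations of the guard hold, the inputs of every good leaf below $w$ take at most $r$ values, and $w$ is good. Then $Z$ lies in a member of the family. The family can be listed in time $2^{\Oh(m^{j+2})}$.
\end{lemma}
\begin{proof}
Specify the good leaves below $w$, in such a way that $w$ is good. At each good leaf, specify a partition into at most $r$ classes of the inputs used by this guard. There are $(1+r^{\Oh(m^2)})^{m^j}=2^{\Oh(m^{j+2})}$ choices at most.

For each choice, assign subspaces to the good nodes from the bottom up. A good leaf gets the vectors that are constant on its classes. A good internal node gets the vectors $Z'$ such that, for every good child $i$, the vector $E_iZ'$ is obtained by recombining digits from the subspace of that child. Recombination is linear, so Lemma~\ref{design} shows inductively that all these subspaces have dimension at most $r$. Put the subspace of $w$ into the family. It contains $Z$ when the classes are the level sets of the inputs.
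\end{proof}

\head{Summaries.} We choose constants $\kappa_j$ and matrices $M_j$ in turn, starting from $\kappa_1=1$. Let $\mathcal H_j$ be the family of Lemma~\ref{guard} for height $j$ and parameters $(2r,\kappa_j)$. Choose a $2r\times2rm$ matrix $M_j$ with entries in $\{0,\dots,2r|\mathcal H_j|^2\}$ such that
\begin{equation}\label{inj}
M_j\text{ is injective on }H+H'\text{ for all }H,H'\in\mathcal H_j.
\end{equation}
Such a matrix exists by the Schwartz--Zippel lemma and a union bound. Indeed, for each pair, injectivity follows from the nonvanishing of a minor, which is a nonzero polynomial of degree at most $2r$ in the entries. Exhaustive search finds $M_j$ in time $2^{\Oh(m^{j+3})}$. Choose $\kappa_{j+1}$, independently of $m$, so that $M_j$ maps nonnegative vectors with entries below $2^{\kappa_jm^{j+1}}$ to vectors with entries below $2^{\kappa_{j+1}m^{j+2}}$.

Let $D$ consist of the nonzero sums of two elements of $A$ and one unit vector. Then $|D|\le m^5$. A \emph{channel} is a pair $(a,p)\in D\times[m^3]$. For a leaf $u$, list in a fixed order the pairs $(v,\sigma)$ such that both $u$ and $u+a$ hold $v$. Let $\xi_u=x_{u,v,\sigma}$ for the $p$-th pair, or $\xi_u=0$ if there is no such pair. The purpose of the channel is to enforce $\xi_u=\xi_{u+a}$.

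For each channel, each $b\in\{0,a\}$ and each node $w$, introduce a \emph{summary} $y^b_w\in\R^{2r}$. At a leaf, require $y^b_u=(\xi_u,0,\dots,0)$. At height $j\ge1$, require
\[
y^b_w=M_jZ^b_w,\qquad\text{where }Z^b_w=\bigl(y^b_{(w,\,i+b_j)}\bigr)_{i\in\F_2^{\log m}},
\]
and pass $Z^b_w$ to a $(2r,\kappa_j)$-guard at $w$. Finally, for every root $w$, add the equations
\[
y^0_w=y^a_{w+a}.
\]
We call these equations \emph{links}. Note that the $i$-th components of $Z^0_w$ and $Z^a_{w+a}$ are $y^0_{(w,i)}$ and $y^a_{(w,i)+a}$. There are at most $m^8$ channels, so each leaf uses $\Oh(m^{10})\le B$ tester inputs.

\head{Reducing the Coefficients.} Every equation above with large coefficients has the form $y=\sum_ic_ix_i$, with nonnegative integers $c_i$. If these have $t$ bits, replace it by the Horner chain
\[
y_t=0,\qquad y_e=2y_{e+1}+\sum_i\operatorname{bit}_e(c_i)\,x_i\quad(0\le e<t),\qquad y=y_0.
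\]
This completes the system. The variables and statements of one tree, without the links, form a \emph{block}.

\begin{lemma}\label{size}
Let $C=11C_0+2$. Each of the $m^\ell$ blocks has size at most $m^{\ell+C}$ and can be ordered with width at most $m^C$. There are at most $m^{\ell+9}$ links, involving at most $m^9$ variables of each block. The number $\Pi$ of probes satisfies $m^{2\ell+11}\le\Pi\le m^{2\ell+C}$. The construction takes time $2^{\Oh(m^{\ell+C})}$.
\end{lemma}
\begin{proof}
A leaf contributes size $\Oh(m^{11C_0})$. A node of height $j\ge1$ carries $\Oh(m^8)$ guards and summaries. Before the Horner replacement it has $\Oh(m^9)$ variables and equations, with coefficients of $\Oh(m^{j+2})$ bits. A block has $m^{\ell-j}$ such nodes, so its internal nodes contribute size $\Oh(m^{\ell+11})$.

The equations of a node involve only that node and its children. List the nodes in postorder and keep each Horner chain contiguous. Apart from $\Oh(1)$ chain variables, the live variables belong to the nodes on one root path and their children. There are $\Oh(m)$ such nodes, so the width is $\Oh(m^{11C_0+1})$. Each root has $\Oh(m^8)$ summary variables, and each leaf has at least $m^{11}$ probes. The running time is dominated by the searches for the code and the matrices.
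\end{proof}

From now on, put $U=2^{m^{\ell+C}}$, $V=2^{m^{\ell+C+1}}$ and $\eta=1/V$.

\subsection{The Point Set}
Assume $\eps\le1/400$. We create a gap between radii $1$ and $1+2\eps$. Two locations are \emph{within reach} if their distance is at most $2+4\eps\le2.01$. A \emph{pile} is a set of coincident points of one color. Amounts are measured in \emph{units} of $W$ points, with $W$ chosen at the end.

The instance is balanced. Its colors are black, red, some \emph{signal colors} numbered from $1$, and possibly some auxiliary colors. There are two versions, one with \emph{line meters} and one with \emph{cube meters}.

\head{Normal Form.} Each probe gets one \emph{signal variable} per signal color. With line meters there are $Q-1$ signal colors, and signal $j$ is a new variable equal to $\nu_1+\dots+\nu_j$. With cube meters there are $Q$ signal colors, and signal $j$ is $\nu_j$.

For each variable $x$, add variables $x',\bar x,\bar x'$ with $x+\bar x=x'+\bar x=x+\bar x'=U$. Substituting these, we turn every equation into the form ``a sum of distinct variables equals $b$'', where $b$ is an integer in $[0,V]$. Insert the new equations where they are first needed. Sizes and widths grow by constant factors.

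\head{The Network.} We draw colored directed arcs between neighboring points of the grid $4\mathbb Z^2$, in a fixed coordinate plane. The endpoints are \emph{junctions}. Each block gets a horizontal band, and the bands are stacked vertically.

Statement number $p$ of a block owns columns $3p,3p+1,3p+2$ of its band. Each link owns three further columns, on the right, through all bands. Variables of links are kept live up to these columns. A band has $\Oh(m^C)$ \emph{tracks}, each made of two adjacent rows. Assign variables to tracks so that variables on one track are never live together. A variable is drawn as a clockwise red cycle around the rectangle formed by its track and the columns in which it is live. These cycles are disjoint.

A \emph{ladder} of a statement has a rail directed upward in its left column and a rail directed downward in its right column. A \emph{rung} for a variable $x$ consists of the two arcs from the left rail to the right rail along the upper row of the cycle of $x$. The middle junction of a rung is a \emph{switch}.
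\begin{itemize}
\item An equation with right-hand side $b$ gets a ladder of signal color $1$, with a rung for each of its variables. The left foot has demand $-b$ and the right foot has demand $b$.
\item A probe gets one ladder for each signal color, with a single rung for the corresponding signal variable. All these ladders are closed by a common route below the band. It runs from the right foot down through a meter, two grid steps to the left, and up through a second meter to the left foot.
\end{itemize}
Leave room between the bands for the meters. All other demands are zero. A flow is \emph{valid} if, in each color, inflow minus outflow equals the demand at every junction, and the two colors at every switch carry equal flow. A meter counts as an arc for each color that it carries. In a valid flow, the values on the red cycles satisfy the equations, and the meters carry the signal variables.

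\head{Arcs and Junctions.} For each arc, place $V$ units of its color at its midpoint. Flow $x$ means that the head takes $x$ units and the tail takes $V-x$. Meters will behave in the same way: at flow $x$, the head takes a fixed amount plus $x$, and the tail takes a fixed amount minus $x$.

At a switch, place $V$ units of every color except red and the color of its rung. At any other junction, place $(2d+3)V$ black units. For each other color, place there $(2d+3)V-F-b$ units, where $F$ is the sum of the fixed amounts that the junction takes and $b$ is its demand. Thus it collects $(2d+3)V$ units of that color exactly when flow is conserved. We will always have $F\le(2d+2)V$, so these pile sizes are nonnegative.

\head{The Line Meter.} Put $\omega=1/(10Q)$ and assume $4\eps<\omega$. Measure positions along the axis from tail to head, and let $t_i=i(2+\omega)$. The tail is at $-0.5$ and the head is at $t_L+2.5$.
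\begin{itemize}
\item For $1\le i\le L$, place a \emph{station} at $t_i$. It consists of one black unit and one red unit.
\item For $0\le i\le L$ and $j\in[Q-1]$, place one unit of signal color $j$ at $t_i+1+j\omega$.
\end{itemize}
Each signal pile is within reach of exactly two black piles, the one before it and the one after it. Its flow is the amount taken by the later one. We take $L=10QL'$ with $L'\equiv1\pmod4$, so that the length $L(2+\omega)+3$ is a multiple of $4$. This version has $Q+1$ colors.

\head{The Cube Meter.} Let $\mathbf e$ be the unit vector from tail to head. Choose an orthonormal basis $\mathbf b_1,\dots,\mathbf b_d$ with $\langle\mathbf b_i,\mathbf e\rangle=1/\sqrt d$. Coordinates and $\|\cdot\|_\infty$ refer to this basis, and $\mathbf v$ ranges over the $2d$ vectors $\pm\mathbf b_i$. Put $\rho=1/(1000d)$ and $\omega=10\eps$, and assume $\omega\le\rho$. Define
\[
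\Lambda^+=\{z\in\omega\mathbb Z^d:\|z\|_\infty\le2\rho\},\qquad
\Lambda=\{z\in\Lambda^+:\|z\|_2\le\rho\},\qquad Q=|\Lambda|.
\]
The meter carries one color for each $z\in\Lambda^+$. Those in $\Lambda$ are the signal colors. The others have no arcs outside the meters, so their valid flow is zero. There is also a \emph{fence color} for each $\mathbf v$. This version has $|\Lambda^+|+2d+2$ colors.

A \emph{stage} has the following parts, relative to its own origin.
\begin{center}
\begin{tabular}{lll}
Part & Position & Contents\\\hline
tail junction & $-2.93\,\mathbf e$ & as above\\
entry piles & $-0.95\,\mathbf e$ & one unit of each color $z\in\Lambda^+$\\
station & $-0.88\,\mathbf e$ & one black unit and one red unit\\
fence piles & $(1-\rho)\mathbf v$ & one unit of fence color $\mathbf v$\\
exit piles & $z+(1+\frac34\omega)\mathbf v$ & one unit of color $z$, for each $z\in\Lambda^+$ and $\mathbf v$\\
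head junction & $1.15\,\mathbf e$ & as above
\end{tabular}
\end{center}
The flow $x$ of a color is the amount that the station takes from its entry pile. The station then takes $1-x$ from the exit piles, the tail takes $1-x$, and the head takes $2d-1+x$. The meter is a chain of $L$ stages, in which the head of each stage is the tail of the next. We take $L$ divisible by $50$, so that the length $4.08L$ is a multiple of $4$.

\begin{lemma}\label{stage}
A stage has the following properties.
\begin{enumerate}
\item Among black piles, only the tail and the station are within reach of an entry pile, and only the station and the head are within reach of an exit pile. The station is not within reach of any junction or of any pile outside its stage.
\item For each $\mathbf v$, one unit ball contains the head and all exit piles of direction $\mathbf v$.
\item For $z\in\Lambda$, the unit ball at $z$ contains the station, the entry piles, the fence piles, and an exit pile of every color $z'\ne z$.
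\item If a ball of radius $1+2\eps$ contains all fence piles, then for some $z\in\Lambda^+$ it contains no exit pile of color $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The exit and fence piles of direction $\mathbf v$ lie within $0.002$ of $\mathbf v$. Since $|\langle\mathbf v,\mathbf e\rangle|\le1/\sqrt2$, the point $\mathbf v$ is at distance less than $1.988$ from the head and more than $2.33$ from the tail. This proves part~2, using the midpoint of $\mathbf v$ and the head as center. The entry piles are at distance $1.98$ from the tail and $2.10$ from the head. The station is at distances $2.05$ and $2.03$ from them. All parts lie between the two junctions and within $1.01$ of the axis, and other columns are at distance at least $4$. Part~1 follows.

For part~3, only the exit piles need an argument. Let $y=\|z-z'\|_\infty\in[\omega,3\rho]$, and choose $\mathbf v$ with $\langle z-z',\mathbf v\rangle=y$. The squared distance from $z$ to the corresponding exit pile of color $z'$ is at most
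\[
(1+\tfrac34\omega-y)^2+(d-1)y^2\le1-y/2+dy^2\le1.
\]

For part~4, let $\zeta$ be the center. The fences force $\|\zeta\|_\infty\le\rho+2\eps$. Hence some $z\in\Lambda^+$ has $\|\zeta-z\|_\infty\le\omega/2$. Every exit pile of color $z$ is at distance at least $1+\omega/4>1+2\eps$ from $\zeta$.
\end{proof}

\head{Parameters.} Choose an admissible $L=\Theta(m^{2C})$ and put
\[
k=(2d+3)\cdot(\text{number of junctions})+(\text{number of stations}).
\]
There are $2\Pi L$ stations. Outside the meters there are $\Oh(m^{2\ell+2C})$ junctions in the bands and closing routes, and $\Oh(m^{2\ell+9}L)$ on the link rails between bands. Both numbers are $o(\Pi L)$ by Lemma~\ref{size}. Therefore
\begin{equation}\label{k}
k=(1+o(1))\,2\Pi L\ \text{ with line meters},\qquad
k=(2d+4+o(1))\,2\Pi L\ \text{ with cube meters}.
\end{equation}
Let $n_0=\Oh(kV)$ be the total number of units, so that $n=n_0W$. Let $W$ be the least power of two with $W^\gamma\ge cQk^5n_0/\eta$.

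\section{Correctness}\label{cor}
We first relate the formula to the system, and then the system to the point set.

\head{From the Formula to the System.}
\begin{lemma}\label{sysyes}
If the formula is satisfiable, the system has an integral solution with entries at most $U$.
\end{lemma}
\begin{proof}
Give all label variables the $0/1$ values of one satisfying labeling. Compute the summaries upward and the guard digits downward. They stay in their intended ranges by the choice of the $\kappa_j$. Set unused tester inputs to zero, and complete the testers by Lemma~\ref{leaf}. In each channel $\xi_u=\xi_{u+a}$, so induction on the height gives $y^0_w=y^a_{w+a}$ for all nodes. Hence the links hold. All values, including those in Horner chains, have $\Oh(m^{\ell+2})$ bits.
\end{proof}

\begin{lemma}\label{sysno}
If the formula is unsatisfiable, every $\eta$-solution has fewer than $\delta\Pi$ deficient probes.
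\end{lemma}
\begin{proof}
Suppose that an $\eta$-solution has at least $\delta\Pi$ deficient probes. In each of them, mark one coordinate of value at most $\eta$. We construct a labeling of value at least $1/(2r^2)$, contradicting the choice of $\sigma_0$.

\emph{Many leaves are reliable.} Declare a leaf good if at least a $\delta/2$ fraction of its probes are deficient. At least a $\delta/2$ fraction of the leaves are good. Call a leaf \emph{reliable} if it and all its ancestors are good. A good leaf that is not reliable lies below a good child of a node that is not good. For each height, this accounts for at most a $\theta$ fraction of all leaves. So the reliable leaves have density at least $\delta/2-\ell\theta=\delta/4$.

\emph{Reliable leaves agree.} Take any one or two blocks, together with the links among them. Add equations setting their marked coordinates to zero. This system has size $\Oh(m^{\ell+C})$, and our vector is an $\eta$-solution of it. By Lemma~\ref{round}, it has an exact solution within distance $2^{-m}$.

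In the exact solution, the inputs of each good leaf take at most $r$ values, by Lemma~\ref{leaf}. These inputs include the prefix sums of each vector $x_{u,v,\cdot}$, so that vector has at most $r$ positive entries.

Now let $u$ and $u+a$ be reliable leaves in these blocks, with $a\in D$, and fix a channel $(a,p)$. We claim that $y^0_w=y^a_{w+a}$ in the exact solution for every node $w$ on the path from the root to $u$. At the root this is a link. Suppose it holds at height $j\ge1$. Both $w$ and $w+a$ are good, so Lemma~\ref{guard} places $Z^0_w$ and $Z^a_{w+a}$ in members of $\mathcal H_j$. They have the same image under $M_j$, so they are equal by \eqref{inj}. This proves the claim at the next node. At the leaf we get $\xi_u=\xi_{u+a}$.

For the original $\eta$-solution we conclude:
\begin{itemize}
\item[(a)] if a reliable leaf $u$ holds $v$, then at most $r$ entries of $x_{u,v,\cdot}$ exceed $2^{-m}$;
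\item[(b)] if reliable leaves $u,u'$ hold $v$ and $u+u'\in D$, then $\|x_{u,v,\cdot}-x_{u',v,\cdot}\|_\infty\le2^{1-m}$.
\end{itemize}

\emph{Decoding.} Call a cell $z$ \emph{covered} if $z\in u(z)+A$ for some reliable leaf $u(z)$, which we fix. By Property~\ref{bias}, only $\Oh(N/m^2)$ cells are uncovered. If two adjacent covered cells hold $v$, then their leaves coincide or satisfy (b).

For two independent uniform cells of $S_v$, consider the path that changes the first into the second coordinate by coordinate. Each of its at most $h+1$ cells is uniform in $S_v$. Hence we can choose $z_v\in S_v$ so that the number of cells whose path from $z_v$ is not fully covered is at most $h+1$ times the number of uncovered cells in $S_v$.

Call an edge $e=vv'$ \emph{intact} if its own path and the paths from $z_v$ to $z(e,v)$ and from $z_{v'}$ to $z(e,v')$ are fully covered. At most $(3h+1)\cdot\Oh(N/m^2)\le|E|/2$ edges are not intact. When $z_v$ is covered, put
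\[
\mathcal L(v)=\{\sigma:x_{u(z_v),v,\sigma}\ge1/(2|\Sigma|^2)\}.
\]
By (a), $|\mathcal L(v)|\le r$. For an intact edge $e=vv'$, the leaf $u(z(e,v))$ gives some allowed pair $(\sigma,\sigma')$ weight at least $(1-\eta)/|\Sigma|^2$. Both marginals are then at least $1/|\Sigma|^2-2\eta$. Apply (b) along the paths to $z_v$ and to $z_{v'}$, each of at most $3h$ steps. This gives $\sigma\in\mathcal L(v)$ and $\sigma'\in\mathcal L(v')$. Choosing a uniform label from each nonempty list therefore satisfies at least $|E|/(2r^2)$ edges in expectation.
\end{proof}

\head{From the System to the Points.}
\begin{lemma}\label{yes}
If the formula is satisfiable, there is an exactly fair clustering with at most $k$ centers and radius at most $1$.
\end{lemma}
\begin{proof}
The solution of Lemma~\ref{sysyes} gives a valid integral flow with values in $[0,V]$. Each probe is a unit vector. Divide the piles according to this flow.

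Consider a station whose probe has $\nu_q=1$. In a line meter, station $i$ takes the signal colors $j<q$ from the piles after it and the colors $j\ge q$ from the piles before it. These piles and the station lie within distance $1$ of $t_i+(q-1)\omega$. In a cube meter, $q$ is a point $z\in\Lambda$. The station takes the entry pile of color $z$, the fence piles, and one exit pile of each other carried color, as in Lemma~\ref{stage}(3). In both cases we get one cluster with one unit of each color.

A switch with flow $x$ forms one cluster with $x$ units of each color on its left and one with $V-x$ units of each color on its right. Each lies on a segment of length $2$.

Any other junction takes points from at most $2d+3$ groups of piles. There is one group per side, except that the head of a stage has $2d$ groups on that side, and no junction is the head of two stages. Each group lies in a unit ball with the junction and contributes at most $V$ units of each color. The junction collects exactly $(2d+3)V$ units of every color. Using its own piles as filling, we form $2d+3$ clusters with $V$ units of each color.
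\end{proof}

\begin{lemma}\label{no}
If the formula is unsatisfiable, every clustering of radius at most $1+2\eps$ and additive violation at most $n^{1-\gamma}$ has more than $(1-\delta)Q\cdot2\Pi L$ clusters.
\end{lemma}
\begin{proof}
We may assume that there are at most $Qk$ clusters. A cluster $X$ has at least $|X|/c-n^{1-\gamma}$ points of each color, so discarding at most $cn^{1-\gamma}$ of its points makes its color counts equal. By the choice of $W$, the total number of discarded units is at most
\[
\chi=cQk\,n^{1-\gamma}/W\le\eta/k^4.
\]
Split the rest of each cluster into \emph{tuples} with one point of each color. A tuple belongs to the junction or station containing its black point, and all its points are within reach of that location. Define the flows by the amounts taken, as in Section~\ref{con}. They are nonnegative.

A pile located at a junction or station can only be used there. The pile of an arc can only be used at its two ends. The corresponding facts for meters were noted in their construction and in Lemma~\ref{stage}(1). Every junction and station collects equally many points of all colors. Hence flow is conserved there up to $\Oh(\chi)$, in red and in each carried color. At a switch, a tuple takes its red point and its rung-colored point from the same side, because the two midpoints are at distance $4$. So the two flows agree up to $\Oh(\chi)$.

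Give each variable the flow on one arc of its red cycle. There are at most $k$ junctions and stations, so the flow varies by $\Oh(k\chi)$ along the cycle. Summing over a left rail shows that every equation of the normal form holds up to $\Oh(k^2\chi)$. Every original equation therefore holds up to $\Oh(k^3\chi)=o(\eta)$. Likewise, throughout each meter, the flow of each color is within $o(\eta)$ of its signal value, or of zero if it has none. We thus have an $\eta$-solution. By Lemma~\ref{sysno}, more than $(1-\delta)\Pi$ probes have $\nu_q>\eta$ for all $q$.

No cluster meets two stations. It remains to show that each of the $2L$ stations of such a probe meets at least $Q$ clusters.

\emph{Line meters.} The pile of color $j$ before a station and the pile of color $j'$ after it are at distance $2+(j'-j+1)\omega$. They are within reach only if $j'<j$. Hence every tuple at the station has a \emph{type} $q\in[Q]$: it takes exactly the colors $j\ge q$ from before the station. The flow of color $j$ is the amount of tuples of type at most $j$. So type $q$ has amount $\nu_q\pm o(\eta)>0$. Two tuples of different types use both piles of some color, and so lie in different clusters.

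\emph{Cube meters.} A cluster containing a tuple of the station meets all fence piles of that stage, by Lemma~\ref{stage}(1). Assign it one type $z\in\Lambda^+$ given by Lemma~\ref{stage}(4). Let $\pi_z$ be the amount of the station's tuples in clusters of type $z$, and let $x_z$ be the flow of color $z$. These tuples must take color $z$ from the entry pile, so $\pi_z\le x_z$. Both $\sum_z\pi_z$ and $\sum_zx_z$ equal $1\pm o(\eta)$. Hence $\pi_z\ge x_z-o(\eta)>0$ for every $z\in\Lambda$, and at least $Q$ types occur.
\end{proof}

\section{Runtime Analysis}\label{run}
\noindent\textbf{Size of the Instance.} We have $m=s^{1/(2\ell)+o(1)}$. Lemma~\ref{size} and the choice of parameters give
\[
k=\Oh(m^{2\ell+3C}),\qquad\log n=\Oh(m^{\ell+C+1}).
\]
The constant $C$ does not depend on $\ell$. Given $\tau>0$, we can therefore fix $\ell$ so that $k=\Oh(s^{1+\tau})$ and $\log n=\Oh(s^{1/2+\tau})$, and so that the whole list of points is written in time $2^{\Oh(s^{1/2+\tau})}$.

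\head{Deciding the Formula.} Move each point by at most $\eps/4$ so that all points are distinct and rational. If the formula is satisfiable, Lemma~\ref{yes} gives $R^\star\le1+\eps/4$. A $(G,\eps,\gamma)$-algorithm then returns radius at most $(1+\eps)(1+\eps/4)$. On the unmoved points, such a clustering has radius at most $1+2\eps$. If the formula is unsatisfiable, Lemma~\ref{no} excludes such an output, provided that
\begin{equation}\label{gap}
Gk\le(1-\delta)Q\cdot2\Pi L.
\end{equation}
So we run the algorithm within its time bound and check its output. Since $1/2\le\mu<1$, this decides the formula in time $2^{\Oh(s^{\mu+\tau})}$. It remains to verify \eqref{gap}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use cube meters and $\delta=1/2$. Put $a_d=(10^4d^{3/2})^{-d}/(4d+10)$. Then $\eps\le a_d$ implies $10\eps\le\rho$. The set $\Lambda$ contains all grid points with $\|z\|_\infty\le\rho/\sqrt d$, so $Q\ge(10^4d^{3/2}\eps)^{-d}$. The number of colors is $\Oh_d(\eps^{-d})$. By \eqref{k}, $k\le(2d+5)\cdot2\Pi L$ for large $s$. Thus \eqref{gap} holds for $G=a_d\eps^{-d}\le Q/(4d+10)$.
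\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Use line meters with $d=2$ and $Q=c-1$. The value $\eps=1/(200c)$ satisfies $\eps\le1/400$ and $4\eps<1/(10Q)$. Run the construction with $\delta/(2Q)$ in place of $\delta$. By \eqref{k}, the right-hand side of \eqref{gap} is $(Q-\delta/2-o(1))k$, which exceeds $(c-1-\delta)k$ for large $s$.
\end{proof}

\head{The Upper Bounds.}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
As in \cite{KRS}, $R^\star$ is the enclosing radius of at most $d+1$ input points, and $R^\star=0$ can be tested directly. Try the positive candidates $R$ in increasing order. Let $F$ consist of the points of the grid of spacing $\eps R/\sqrt d$ that lie within $(1+\eps)R$ of $P$. For $R=R^\star$, the set $F$ lies in $k$ balls of radius $3R$, so $|F|\le A_dk/\eps^d$ for a constant $A_d$. Skip candidates that violate this bound.

Test by linear programming whether there is a fair fractional assignment of $P$ to $F$ within distance $(1+\eps)R$. For $R=R^\star$ there is one: move the optimal centers to the grid and merge clusters whose centers coincide. Following \cite{Bercea}, view the assignment as a flow from points to center--color pairs to centers. By flow integrality, it can be rounded so that each color count and each cluster size changes by less than $1$. The additive violation is then at most $2$.

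For the second bound, apply the same test to every subset of at most $k$ points of $F$. There are at most $(eA_d/\eps^d)^k$ such subsets.
\end{proof}

\section{Conclusion}\label{end}
Under Hypothesis~\ref{hyp}, the multiplicative relaxation of Kar, Roy and Sahu cannot be replaced by an additive violation of $n^{1-\gamma}$ at any running time $2^{\Oh(k^\mu)}n^{\Oh(1)}$ with $\mu<1$. For small fixed $\eps$ and $\Oh_d(\eps^{-d})$ colors, this remains true until the algorithm may open $\Theta_d(k/\eps^d)$ centers, at which point polynomial time suffices.

Three questions remain. Our reduction needs three colors, and we do not know the effect of extra centers with two. For $c$ much smaller than $\eps^{-d}$, we do not know whether $\Oh_d(ck)$ centers suffice in polynomial time. Finally, our bounds leave room for running times such as $2^{k/\log k}n^{\Oh(1)}$.

\section{AI-Assisted Preparation}
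The results and text of this paper were produced by an AI system. The proofs have not been independently verified.

\begin{thebibliography}{99}\small
\bibitem{AP} P.~K. Agarwal and C.~M. Procopiuc. Exact and approximation algorithms for clustering. \emph{Algorithmica} 33, 2002.
\bibitem{AFWZ} N.~Alon, U.~Feige, A.~Wigderson and D.~Zuckerman. Derandomized graph products. \emph{Computational Complexity} 5, 1995.
\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H\aa stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms} 3, 1992.
\bibitem{BMV} M.~Bafna, D.~Minzer and N.~Vyas, with an appendix by Z.~Yun. Quasi-linear size PCPs with small soundness from HDX. arXiv:2407.12762.
\bibitem{BFM} S.~Bandyapadhyay, Z.~Friggstad and R.~Mousavi. Parameterized approximation algorithms for $k$-center clustering and variants. arXiv:2112.10195.
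\bibitem{Benes} V.~E. Bene\v s. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{Bera} S.~K. Bera, D.~Chakrabarty, N.~Flores and M.~Negahbani. Fair algorithms for clustering. NeurIPS 2019.
\bibitem{Bercea} I.~O. Bercea, M.~Gro\ss, S.~Khuller, A.~Kumar, C.~R\"osner, D.~R. Schmidt and M.~Schmidt. On the cost of essentially fair clusterings. APPROX 2019.
\bibitem{BSZ} A.~Bhaskara, A.~T. Suresh and M.~Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689.
\bibitem{Blank} L.~Blank, K.~Bringmann, P.~Chalermsook, Karthik C.~S., B.~Kolbe, H.~Le and G.~van Wordragen. Fine-grained complexity of continuous Euclidean $k$-center. arXiv:2603.28265.
\bibitem{BFLS} M.~B\"ohm, A.~Fazzone, S.~Leonardi and C.~Schwiegelshohn. Fair clustering with multiple colors. arXiv:2002.07892.
\bibitem{CKLV} F.~Chierichetti, R.~Kumar, S.~Lattanzi and S.~Vassilvitskii. Fair clustering through fairlets. NIPS 2017.
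\bibitem{CS} R.~Chitnis and N.~Saurabh. Tight lower bounds for approximate \& exact $k$-center in $\R^d$. SoCG 2022.
\bibitem{CF} R.~E. Curto and L.~A. Fialkow. Solution of the truncated complex moment problem for flat data. \emph{Memoirs of the AMS} 119, 1996.
\bibitem{GK} V.~Guruswami and S.~Kopparty. Explicit subspace designs. \emph{Combinatorica} 36, 2016.
\bibitem{HM} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM} 32, 1985.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{Itai} A.~Itai. Two-commodity flow. \emph{J. ACM} 25, 1978.
\bibitem{KRS} R.~Kar, D.~Roy and A.~Sahu. Subexponential parameterized approximation for group-fair Euclidean $k$-center. arXiv:2610.20250.
\bibitem{KM} Karthik C.~S. and D.~Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892.
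\bibitem{MR} D.~Moshkovitz and R.~Raz. Two-query PCP with subconstant error. \emph{J. ACM} 57, 2010.
\bibitem{PS} A.~Polishchuk and D.~A. Spielman. Nearly-linear size holographic proofs. STOC 1994.
\bibitem{Ring} A refutation of \#ETH via ring CSPs, and its algorithmic consequences. Preprint, arXiv:2612.34699.
\bibitem{SA} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3, 1990.
\bibitem{SS} M.~Sipser and D.~A. Spielman. Expander codes. \emph{IEEE Trans. Inf. Theory} 42, 1996.
\bibitem{Wu} Wu et al. Paper on fair clustering in doubling metrics, IJCAI-ECAI 2026. Cited as described in \cite{KRS}.
\end{thebibliography}

\end{document}
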